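# Material extraction by non-negative underapproximation: a proof by a single comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) decomposes a hyperspectral image one rank-one factor at a time. Gillis and Plemmons studied noiseless images in which every pixel contains one material and the spectral signatures have pairwise non-nested sets of zeros. They showed that subtracting a nontrivial stationary factor preserves the partition of the pixels into materials, and that the factor isolates a material exactly when it removes that material from the residual. We give a simpler, self-contained proof. We round the factor up to a feasible pair, and stationarity forces the rounding to change nothing. No subproblem is solved, and no uniqueness argument or rank assumption is used.

## 1 Introduction

A hyperspectral image can be stored as a non-negative $m\times n$ matrix $M$, with one row per pixel and one column per spectral band. Non-negative matrix factorization¹ looks for an approximation $M\approx UV^T$ with $U,V\ge0$, in which the columns of $V$ are the signatures of the materials and the columns of $U$ locate them. NMU² builds such a factorization recursively. Each step considers the problem

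$$\min_{x\in\mathbb R^m_+,\ y\in\mathbb R^n_+} f(x,y)=\|M-xy^T\|_F^2\quad\text{such that}\quad xy^T\le M, \tag{1}$$

and then replaces $M$ by the non-negative residual $R=M-xy^T$.

Gillis and Plemmons³ explained why this recursion can separate materials. Their Theorem 1 describes the nontrivial stationary points of Eq. (1) when the pixels are pure and the signatures have non-nested sets of zeros. Later work added sparsity and spatial information to the model (Refs. 4 and 5), but we know of no other proof of the theorem. The original proof has three ingredients:

1. The subproblems in $x$ and in $y$ are solved in closed form, and the two formulas are stated to be the stationarity conditions.
2. Uniqueness of the solution in $x$ shows that pixels of the same material receive the same weight.
3. Both formulas are applied again, together with a support argument, to decide when a material is extracted alone.

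In this paper, we replace the closed forms, the uniqueness step, and their later applications by a comparison with one explicit feasible pair. The objective function enters only through the sign of a partial derivative.

The closest earlier ideas are due to Gillis and Glineur.² They increase an entry of a local minimizer to find zeros in the residual (their Theorem 2), and they round up a global minimizer when $M$ is binary (their Lemma 1). Order-theoretic arguments are also standard for Boolean factorizations from below.⁶ Our contribution is a rounding that gives the structure of the factor and the removal of an isolated material at the same time. For the converse implication, we keep the support argument of Ref. 3.

In Sec. 2, we prove the theorem and deduce its consequence for the recursion. In Sec. 3, we note that the same proof covers the $\ell_1$-norm.

### 1.1 Notation

Inequalities between vectors or matrices are entrywise. The $j$'th column of a matrix $A$ is $a_j$, and the $k$'th entry of that column is $a_j(k)$. For a vector $x$, we write $x_p$ for its $p$'th entry, $\mathrm{supp}(x)$ for the set of indices of its nonzero entries, and $\overline{\mathrm{supp}}(x)$ for the complementary set, called its sparsity pattern. The Euclidean, Frobenius, and entrywise $\ell_1$-norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_1$.

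## 2 NMU

### 2.1 Stationary Points of the Rank-One Problem

A pair $(x,y)\ge0$ is *feasible* if $xy^T\le M$, and *nontrivial* if $x\ne0$ and $y\ne0$. A feasible pair is *stationary* if the derivative of $f$ is non-negative in every feasible direction. We use this condition only for directions that increase a single entry. The results therefore also hold for pairs that are optimal in $x$ and in $y$ separately, which is the form of stationarity used in Ref. 3. They hold for Karush–Kuhn–Tucker points as well, since the constraints are affine in each single entry.

**Lemma 1.** *Let $(x,y)$ be a nontrivial stationary point of Eq. (1). If $(w,z)$ is feasible, $w\ge x$, and $z\ge y$, then $(w,z)=(x,y)$.*

*Proof.* Suppose that $t=w_p-x_p>0$. Since $wy^T\le wz^T\le M$, we can feasibly increase $x_p$ by $t$; that is, row $p$ of $R$ is at least $ty^T$. But then

$$\partial f/\partial x_p=-2(Ry)_p\le-2t\|y\|_2^2<0,$$

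contradicting stationarity. Hence $w=x$, and $z=y$ by symmetry. ∎

### 2.2 Hyperspectral Images in the Ideal Case

In the ideal case, each pixel carries the signature of exactly one material.

**Assumption 1.** *$M=UV^T$, where*

1. *$U\in\{0,1\}^{m\times r}$ has exactly one nonzero entry in each row, and no zero column;*
2. *$V\in\mathbb R_+^{n\times r}$.*

Thus the sets $\mathrm{supp}(u_j)$ partition the pixels, and the rows of $M$ indexed by $\mathrm{supp}(u_j)$ all equal $v_j^T$. Reference 3 also requires $r\le\min(m,n)$ and $\mathrm{rank}(V)=r$, which we do not need. In its terminology, the columns of $V$ have *disjoint sparsity patterns* if

$$\overline{\mathrm{supp}}(v_j)\not\subseteq\overline{\mathrm{supp}}(v_i)\quad\text{for all } j\ne i. \tag{2}$$

#### 2.2.1 One rank-one factor

**Theorem 1** (Gillis and Plemmons³). *Let $M=UV^T$ satisfy Assumption 1, and let $(x,y)$ be a nontrivial stationary point of Eq. (1). Then $x=Ud$ for some $d\in\mathbb R^r_+$ and, with $\Omega=\mathrm{supp}(d)$,*

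$$V'=V-yd^T\ge0,\qquad R=UV'^T,\qquad \mathrm{supp}(x)=\bigcup_{j\in\Omega}\mathrm{supp}(u_j). \tag{3}$$

*If, moreover, Eq. (2) holds, then for $1\le i\le r$,*

$$\Omega=\{i\}\iff v_i'=0\iff d_iy=v_i. \tag{4}$$

*Proof.* Let $d_j$ be the largest entry of $x$ on $\mathrm{supp}(u_j)$. Then $Ud\ge x$, and $\Omega=\mathrm{supp}(d)$ is nonempty. A row of $xy^T\le M$ at which this maximum is attained reads

$$d_jy\le v_j. \tag{5}$$

Put $z=v_i/d_i$ if $\Omega$ is a singleton $\{i\}$, and $z=y$ otherwise. In both cases, $z\ge y$ and $d_jz\le v_j$ for all $j$. So $(Ud,z)$ is feasible, and Lemma 1 gives

$$x=Ud\quad\text{and}\quad y=z.$$

The first equality and Eq. (5) give Eq. (3). The second shows that $\Omega=\{i\}$ implies $d_iy=v_i$, which by definition is the same as $v_i'=0$.

Conversely, let $d_iy=v_i$ and $j\ne i$. By Eq. (2), some band $k$ has $v_j(k)=0<v_i(k)$. Then $y_k>0$, and Eq. (5) forces $d_j=0$. Since $\Omega$ is nonempty, $\Omega=\{i\}$. ∎

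#### 2.2.2 Successive rank-one factors

The proof of the theorem is complete. We now show that the same argument gives the termination and recovery statements that follow it in Ref. 3 [Eqs. (10) and (11) there].

The recursion subtracts an arbitrary nontrivial stationary factor as long as the residual is nonzero. Such a factor exists. Indeed, the non-negative matrices of rank at most one below the residual form a compact set, so Eq. (1) has a global minimizer. This minimizer is nontrivial, because keeping one positive entry of the residual is better than keeping none. By Eq. (3), every residual satisfies Assumption 1 with the same $U$ and an updated $V$.

**Corollary 1.** *Under Assumption 1, the recursion reaches the zero matrix in at most $nr$ steps. Suppose also that $V$ initially has no zero column and that, at every step, the nonzero columns of the current $V$ satisfy Eq. (2). Then, for each $i$, exactly one step has $\mathrm{supp}(x)=\mathrm{supp}(u_i)$.*

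*Proof.* Consider any step, and take $j\in\Omega$. The vector $v_j'$ vanishes at some $k\in\mathrm{supp}(y)$. Otherwise $(x+\varepsilon u_j,y)$ would be feasible for small $\varepsilon>0$, contrary to Lemma 1. So the positive entry $v_j(k)=d_jy_k$ becomes zero. Zeros persist because $0\le V'\le V$, and hence there are at most $nr$ steps.

Now consider the unique step at which column $i$ changes from nonzero to zero. For each $j\ne i$, some band has $v_j(k)=0<v_i(k)$. This holds by hypothesis if $v_j\ne0$, and trivially if $v_j=0$. The last paragraph of the proof of Theorem 1 then gives $\Omega=\{i\}$. The first part of that proof, which does not use Eq. (2), shows that any step with $\Omega=\{i\}$ has $v_i=d_iy\ne0$ and $v_i'=0$. There is therefore no other such step. ∎

**Remark 1.** As in Ref. 3, the sparsity condition is imposed at every step. Imposing it only initially is not enough. Take $U=I$ and

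$$M=V^T=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},$$

which has full rank and satisfies Eq. (2). A non-negative rank-one matrix below $M$ has at most two nonzero entries. Removing the columns of $M$ one at a time is thus globally optimal at each step, yet every step extracts two materials together.

## 3 $\ell_1$-Norm Minimization

It is observed in Ref. 3 that the $\ell_1$-norm leads to the same stationarity conditions. In our argument, only the derivative in Lemma 1 has to be checked. On the feasible set,

$$\|M-xy^T\|_1=\|M\|_1-\Big(\sum_p x_p\Big)\Big(\sum_k y_k\Big),$$

and every partial derivative of the right-hand side is negative at a nontrivial pair. Lemma 1, Theorem 1, and Corollary 1 therefore hold for this objective under the same assumptions.

## 4 Summary and Further Work

We have derived the full theorem of Gillis and Plemmons from first-order stationarity, by comparing a stationary pair with one feasible pair above it. The comparison relies on the exact equality of the rows of $M$ that belong to the same material. We have not treated noisy or mixed pixels, and it would be useful to know whether an approximate rounding gives a stability estimate in those cases.
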